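# Optimal Beam Allocation for Millimeter-Wave MIMO Tracking Systems: A Sharp Cube-Root Law and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how pilots should be divided among orthogonal beam pairs when a millimeter-wave path is tracked by a power-based estimator. Zhang et al. proved that the optimal repetition counts are ordered like the prior probabilities. We strengthen this to a cube-root law for the exact integer optimum. Under a condition that holds whenever each sounded pair is identified with probability at least one half, two pairs can receive $a>b$ pilots only if the ratio of their priors reaches an explicit threshold. At high signal-to-noise ratio (SNR) the threshold is roughly $(a/b)^3$, and it is best possible for all $a>b\ge1$. For every prior and SNR, we then reduce the ordered allocations to a list of polynomial size that contains one whose error probability is within a factor $1+\epsilon$ of the minimum. Finally, we prove that exact optimization is NP-hard when the budget is written in binary.

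**Index Terms**—Millimeter wave, beam tracking, pilot allocation, approximation scheme, NP-hardness.

## I. Introduction

Millimeter-wave (mmWave) links rely on narrow beams, which must be realigned as the channel moves. The previous alignment provides a prior on the new direction, and training is cheaper when the pilots reflect this prior.

Several designs exploit this information. Seo et al. [2] select beams through a partially observable Markov decision process. Upper bounds on the tracking error are optimized over the training powers in [3], and over the beam patterns in [4]. Park et al. [5] allocate repetitions for a receiver that compares averaged samples at a fixed path gain. They solve the relaxed two-beam problem and use an approximate union bound for more beams.

The closest work is that of Zhang, Li, Chen, Wei, Ding, Li and Vucetic [1], who allocate $M$ pilots among $X$ beam pairs to maximize the average successful tracking probability (ASTP). Their Theorem 1 states that a more probable pair receives at least as many pilots as a less probable one. It does not say how different the counts can be, and it leaves $e^{\Theta(\sqrt M)}$ candidates when $X\ge M$. Their algorithms therefore optimize a separable surrogate of the ASTP. Cube roots appear in their solution of the relaxed surrogate. To our knowledge, neither a quantitative law nor a $(1+\epsilon)$-approximation has been proved for the exact problem.

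Our contributions are the following.

1) We replace the ordering by a lower bound on the ratio of the priors of two pairs in terms of their optimal counts. At high SNR every larger ratio occurs, so no stronger pairwise law exists.

2) We give a $(1+\epsilon)$-approximation of the minimum average tracking error probability (ATEP), valid for all priors and SNRs. Its running time is $2^{O(\log^3(1/\epsilon))}$ times a fixed polynomial. In comparison, the exact optimum of the surrogate in [1] can lose a factor of order $(M/\log M)^{1/3}$.

3) We prove that the exact problem is NP-hard. This was asserted in [1] by reference to general integer nonlinear programming, without a reduction.

Some of our tools are classical. One-unit transfers are standard in resource allocation [6], and inequality (7) below is an ageing property from reliability theory [7]. Approximation schemes based on distributional signatures appear in Li and Yuan [8], and for maxima of random variables in Segev and Singla [9].

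Section II gives the model. Section III treats the structure of the optimum, Section IV treats its computation, and Section V concludes.

**Notations**: $E,E_1,E_2,\dots$ are independent exponential variables of mean one, and $\mathbb E$ denotes expectation. We write $H_N=\sum_{k\le N}1/k=\mathbb E\max_{k\le N}E_k$. Integrals without limits run over $(0,\infty)$.

## II. System Model

### A. Channel and Beam Training

We use the model of [1, Sec. III]. There are $X\ge2$ orthogonal beam pairs, and a single path is aligned with pair $n$ with probability $\pi_n$. The prior $\pi_1\ge\dots\ge\pi_X>0$ is arbitrary. Pair $m$ is used $\lambda_m$ times, and is called *sounded* if $\lambda_m\ge1$.

Each use returns independent $\mathcal{CN}(0,\sigma_0^2)$ noise, plus $\gamma\alpha$ if the pair is aligned. The gain $\alpha\sim\mathcal{CN}(0,\sigma_\alpha^2)$ is constant during training. The receiver forms the sum $\xi_m$ of the samples of each sounded pair and selects the largest $|\xi_m|^2$. The SNR per pilot after beamforming is $r=\gamma^2\sigma_\alpha^2/\sigma_0^2>0$.

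### B. Problem Formulation

Define
$$h(x)=x+rx^2,\qquad f(u,x)=1-e^{-u/x},\qquad q(u,x)=\frac{e^{-u/h(x)}}{h(x)},$$
with $f(u,0)=1$. If pair $n$ is aligned, its normalized power is $h(\lambda_n)E_n$, and the largest competing power is $T_n=\max_{m\ne n}\lambda_mE_m$. A sounded pair $n$ is thus identified with probability
$$\Gamma_n=\mathbb E\,e^{-T_n/h(\lambda_n)}=\int q(u,\lambda_n)\prod_{m\ne n}f(u,\lambda_m)\,du. \tag{1}$$
For an unsounded pair, $\Gamma_n=0$. Maximizing the ASTP is the same as minimizing the ATEP:
$$\textbf{(P1)}\qquad \min_{\boldsymbol\lambda}\ P(\boldsymbol\lambda)=\sum_n\pi_n(1-\Gamma_n)\quad\text{s.t.}\quad \sum_n\lambda_n=M,\quad \lambda_n\in\{0,1,2,\dots\}.$$

Let $r\to\infty$ with the other data fixed. An allocation that omits a pair has $P\ge\pi_X$, while one that sounds every pair satisfies
$$rP(\boldsymbol\lambda)\to\Phi(\boldsymbol\lambda)=\sum_n\pi_n\,\mathbb ET_n/\lambda_n^2. \tag{2}$$
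Scaling the prior does not change the minimizers, so our constructions use unnormalized priors.

## III. Structure of the Optimal Allocation

### A. A Cube-Root Law

For a parameter $K>0$, let
$$\omega(x)=e^{-2K/h(x)},\qquad \omega(0)=0,\qquad \Delta(k)=\omega(k+1)-\omega(k).$$

**Theorem 1.** *Let $\boldsymbol\lambda$ be optimal for (P1), and let $a=\lambda_i>b=\lambda_j\ge0$. Put $Z=\max_{m\ne i,j}\lambda_mE_m$, with $Z=0$ if $X=2$. Take any $K\ge a+b+\mathbb EZ$, for example $K=M$. If*
$$a+b\le\tfrac65\,h(\lambda_m)\quad\text{for every sounded } m\ne i,j, \tag{3}$$
*then*
$$\frac{\pi_i}{\pi_j}\ \ge\ \max\left\{1,\ \frac{\Delta(b)}{\Delta(a-1)}\right\}. \tag{4}$$
*Condition (3) holds if $r\ge5M/6$. It also holds, at any SNR, if every sounded pair has $\Gamma_m\ge1/2$.*

*Proof:* See Appendix A.

The first term of the maximum is [1, Theorem 1], and it does not need (3). To interpret the second term, let $d(k)=k^{-2}-(k+1)^{-2}$. For $b\ge1$ and $r\to\infty$,
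$$\frac{\Delta(b)}{\Delta(a-1)}\to\tau(a,b):=\frac{d(b)}{d(a-1)}\ \ge\ \left(\frac{2a-1}{2b+1}\right)^3. \tag{5}$$
The inequality holds because $(k+\frac12)^3d(k)=2(1-(2k+1)^{-2})^{-2}$ decreases in $k$. The next statement needs no limit.

**Corollary 1.** *Suppose every sounded pair of an optimal allocation has $\Gamma_m\ge1/2$. Then any two sounded pairs with $\pi_i\ge\pi_j$ satisfy $\lambda_i/\lambda_j\le21(\pi_i/\pi_j)^{1/3}$, for all $X$, $M$ and $r$.*

*Proof:* See Appendix A.

As an example, the $-16$ dB setting of [1] with 64 antennas at each end has $r\approx102.9$ and $M=40$, so (3) holds. Here $\Delta(1),\Delta(2),\Delta(3)\approx0.361,\,0.0934,\,0.0352$. A pair used three times must be at least 3.8 times as probable as a pair used once. For a pair used four times, the factor is 10.2.

### B. Tightness

**Theorem 2.** *Call $(a,b,R)$ attainable if, for some $X$, $M$ and prior, two pairs with $\pi_i/\pi_j=R$ receive $a$ and $b$ pilots in an optimal allocation for all sufficiently large $r$.*

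*For integers $a>b\ge1$, the triple is attainable if $R>\tau(a,b)$, and it is not attainable if $R<\tau(a,b)$. For $a=b\ge1$, it is attainable for every $R>1$.*

*Proof:* See Appendix B.

**Remark 1**: Any improvement of the threshold 1 must depend on the SNR. Take $X=2$, $M=a+b$, $\pi_2=1$ and $\pi_1=1+r(a-b)$. As $r\to0$,
$$P=\frac{\pi_1\lambda_2}{M+r\lambda_1^2}+\frac{\lambda_1}{M+r\lambda_2^2}=1+\frac rM(\lambda_2^2-2b\lambda_2)+O(r^2).$$
Hence $(a,b)$ is optimal although $\pi_1/\pi_2\to1$.

## IV. Computing the Allocation

### A. Loss of the Separable Surrogate

With $S$ sounded pairs, problem (P3) of [1] maximizes
$$\sum_{n\le S}\pi_n\left[1-\frac{H_{S-1}}{S-1}\cdot\frac{M-\lambda_n}{h(\lambda_n)}\right].$$
The branch-and-bound algorithm of [1] solves this problem exactly.

**Proposition 1.** *For every large even $M$ there is an instance in which each optimum of the surrogate has an ATEP that is $\Omega((M/\log M)^{1/3})$ times the minimum.*

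*Proof:* Let $M=2N$. Take one pair of prior 1 and $N$ pairs of prior $N^{-3}$. For large $r$, a surrogate optimum sounds every pair and minimizes $\sum_n\pi_n(M-\lambda_n)/\lambda_n^2$. This sum is below $3/N$ at $(N,1,\dots,1)$. Since $M-\lambda_1\ge N$, the surrogate optimum has $\lambda_1>N/\sqrt3$. Convexity gives $\sum_{n\ge2}\lambda_n^{-2}\ge N/4$, and so $\Phi\ge N^{-2}\lambda_1/4\ge1/(7N)$.

Now give $t=\lceil(N^2\ln N)^{1/3}\rceil$ pilots to the first pair and one or two to each other pair. Then
$$\Phi\le 2H_N/t^2+N^{-2}(t+2H_N)=O\big(N^{-4/3}(\ln N)^{1/3}\big).$$
The claim follows from (2). ∎

### B. An Efficient Approximation Scheme

Fix $\epsilon\in(0,1/2)$. Let $\eta$ be $\epsilon$ divided by a large absolute constant, and put $\Lambda=\ln(1/\eta)$.

Write an allocation as a first entry $t$ followed by a *tail* $\mathbf k=(k_2,\dots,k_X)$ with all $k_n\le t$. Associate with the tail the functions $F(u)=\prod_{n\ge2}f(u,k_n)$ and $L=-\ln F$. Set $c_F(0;t)=1$ and, for $1\le k\le t$,
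$$c_F(k;t)=\int q(u,k)\left[1-F(u)\frac{f(u,t)}{f(u,k)}\right]du.$$
By (1),
$$P(t,\mathbf k)=\pi_1c_F(t;t)+\sum_{n\ge2}\pi_nc_F(k_n;t). \tag{6}$$
The objective is therefore separable once $F$ is known. A few values of $L$ determine it accurately enough.

**Lemma 1.** *For every $u_0>0$ there is an explicit set $\mathcal U\subset[u_0,\infty)$ of $O(\Lambda^2)$ points, including $u_0$, with the following property. Suppose two tails have $L(u_0),\tilde L(u_0)\in[\Lambda-1,3\Lambda]$ and $|L-\tilde L|\le\eta^6$ on $\mathcal U$. Then $c_{\tilde F}(k;t)=(1+O(\eta))c_F(k;t)$ for all $0\le k\le t$.*

*Proof:* See Appendix C.

Put $\nu=\eta/X^2$. Let $\mathcal K$ consist of 0 and the integers $\lceil(1+\nu)^j\rceil\le M$, $j\ge0$. Place the indices $2,\dots,X$ at the leaves of a balanced binary tree with $D=O(\log X)$ levels. Given $u_0$, a tail assigns a *label* to each node as follows.

- A leaf with entry $k$ starts from the vector $\big(k,\ (\eta^7/X-\ln f(u,k))_{u\in\mathcal U}\big)$.
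- An internal node starts from the sum of its children's labels.
- At every node, the first coordinate, if nonzero, is rounded up to a power of $1+\nu$. The other coordinates are rounded up to powers of $1+\eta^7/D$.

We discard labels with a $\mathcal U$-coordinate above $3\Lambda$. A root label is *admissible* if its $u_0$-coordinate is at least $\Lambda$ and its first coordinate is within $3\eta M/X$ of $M-t$.

> **Algorithm 1: Approximation Scheme for (P1)**
>
> 1. Start a list with $(M,0,\dots,0)$.
> 2. For each positive $t\in\mathcal K$ and each $u_0=e^{j/X}\in[\eta^3,MX]$ with $j\in\mathbb Z$, consider the tails with entries in $\mathcal K\cap[0,t]$. Find their admissible root labels and one representative tail for each label.
> 3. For each such label, let $\tilde F$ belong to its representative. Minimize $\sum_{n\ge2}\pi_nc_{\tilde F}(k_n;t)$ over the tails with that label.
> 4. Complete each minimizer with the first entry $M-\sum_nk_n$, sort it in decreasing order, and add it to the list.
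> 5. Evaluate each listed ATEP to relative accuracy $\eta$, and return the best allocation.

**Theorem 3.** *For all rational priors and SNRs, and with $M$ written in binary, Algorithm 1 returns an ordered feasible allocation with $P\le(1+\epsilon)\min P$. The size of its list and its running time are at most $2^{O(\log^3(1/\epsilon))}$ times a fixed polynomial in the input length.*

*Proof:* See Appendix C.

The guarantee is relative, so it remains informative when the minimum ATEP is very small.

### C. Hardness of Exact Optimization

**Theorem 4.** *With the input encoded as in Theorem 3, finding an optimal solution of (P1) is NP-hard.*

*Proof:* See Appendix D.

Hence, unless P = NP, no refinement of the ordering theorem yields the exact optimum in time polynomial in the input length.

## V. Conclusions

We have sharpened the ordering theorem of [1] to a cube-root law whose high-SNR threshold is exact. We have also shown that (P1) is NP-hard and admits an efficient approximation scheme.

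All of these results concern orthogonal beams and a single path. We do not know whether condition (3) can be removed. Theorems 2 and 4 and Proposition 1 use general priors, and Theorem 4 uses a binary budget. The exact complexity for a unary budget, or for the geometric transition probabilities of [1], remains open.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Let $T$ be a maximum of independent exponential variables. Conditioning on which of them exceed $u$ and using memorylessness gives
$$\mathbb E(T-u)^+\le\Pr(T>u)\,\mathbb ET. \tag{7}$$
Integration over $u$ yields $\mathbb ET^2\le2(\mathbb ET)^2$.

Put $s=a+b$. Define $g(0)=0$ and
$$g(x)=\mathbb E\exp\left(-\frac{\max\{(s-x)E,Z\}}{h(x)}\right),\qquad 0<x\le s.$$
This function is continuous and strictly increasing, with $\Gamma_i=g(a)$ and $\Gamma_j=g(b)$. Exchanging the two counts changes the ASTP by $(\pi_j-\pi_i)(g(a)-g(b))$. Hence $\pi_i\ge\pi_j$, and sorting an allocation never increases $P$. This is the argument of [1].

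We next study the transfer of one pilot from $i$ to $j$. Unlike an exchange, it affects every sounded pair.

**Lemma 2.** *At every SNR, $g'/\omega'$ is nonincreasing on $(0,s)$.*

*Proof:* Use $\theta=1/h(x)$ as the variable, and denote $\theta$-derivatives by dots. Let $y=s-x$, $T=\max\{yE,Z\}$ and $\psi(\theta,y)=1-\mathbb Ee^{-\theta T}$. Then $\phi(\theta)=\psi(\theta,y(\theta))$ equals $1-g$, and $g'/\omega'=e^{2K\theta}\dot\phi/(2K)$. It suffices to prove $\ddot\phi+2K\dot\phi\ge0$. The chain rule gives
$$\ddot\phi+2K\dot\phi=[\psi_{\theta\theta}+2K\psi_\theta]+[2\psi_{\theta y}\dot y+\psi_{yy}\dot y^2+\psi_y\ddot y+2K\psi_y\dot y]. \tag{8}$$

Under the size-biased law of $T$, the variables $T$ and $e^{-\theta T}$ are negatively correlated. Therefore
$$-\frac{\psi_{\theta\theta}}{\psi_\theta}=\frac{\mathbb E[T^2e^{-\theta T}]}{\mathbb E[Te^{-\theta T}]}\le\frac{\mathbb ET^2}{\mathbb ET}\le2(y+\mathbb EZ)\le2(K-x).$$
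The first bracket of (8) is thus at least $2x\psi_\theta$.

For the second bracket, let $\chi(t)=(1+t)e^{-t}$. Direct integration gives
$$\psi_y=\frac\theta y\,\mathbb E\big[Te^{-\theta T}\mathbf 1\{yE>Z\}\big]=\frac{\theta}{(1+\theta y)^2}\,\mathbb E\,\chi\big((\theta+1/y)Z\big).$$
The first expression shows that $0\le y\psi_y\le\theta\psi_\theta$. Now differentiate the second expression. We have $0\le-\chi'\le\chi$, and $Z$ is negatively correlated with $\chi((\theta+1/y)Z)$. It follows that
$$\psi_{\theta y}\ge(h-2y-\mathbb EZ)\psi_y,\qquad \psi_{yy}\ge-2\theta\psi_y.$$
With $v=h/h'\le x$, we also have $\dot y=hv>0$ and $\ddot y=-(2h-2rv^2)\dot y\ge-2h\dot y$. The second bracket of (8) is therefore at least
$$\psi_y\dot y\,(2K-2\mathbb EZ-4y-2v)\ \ge\ -2y\psi_y\dot y\ \ge\ -2x\psi_\theta.$$
Adding the two bounds proves the lemma. ∎

**Lemma 3.** *Let $m\ne i,j$ be sounded, with $s\le\frac65h(\lambda_m)$. If $(\lambda_i,\lambda_j)=(x,s-x)$, then $\Gamma_m$ is nonincreasing in $x\in[s/2,s]$.*

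*Proof:* Rescale all exponential means so that $h(\lambda_m)=1$, and put $y=s-x$. Then $\Gamma_m=\int e^{-u}F_0(u)f(u,x)f(u,y)\,du$ for a distribution function $F_0$. For $x>y>0$,
$$\frac d{dx}\big[f(u,x)f(u,y)\big]=\frac{ue^{-u/x-u/y}}{x^2y^2}\Big[x^2(e^{u/x}-1)-y^2(e^{u/y}-1)\Big].$$
As a function of $u$, the last bracket starts at zero with positive slope, is strictly concave, and tends to $-\infty$. It changes sign once, from positive to negative, at some $u_*$. Since $F_0$ is nondecreasing, $d\Gamma_m/dx\le F_0(u_*)\,d\Gamma^0/dx$, where
$$\Gamma^0=\int e^{-u}f(u,x)f(u,y)\,du=1-\frac{2p+s}{1+s+p}+\frac p{p+s},\qquad p=xy.$$
The derivative of $\Gamma^0$ in $p$ has the sign of $s-2p(p+s)$. This is positive because $p\le s^2/4$ and $s\le6/5$. Finally, $p$ decreases in $x$. The endpoints follow by continuity. ∎

*Proof of Theorem 1:* Replace $(a,b)$ by $(a-1,b+1)$. By Lemma 3, or by symmetry when $a=b+1$, no other $\Gamma_m$ decreases. Optimality then forces
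$$\pi_i\,[g(a)-g(a-1)]\ge\pi_j\,[g(b+1)-g(b)].$$
Lemma 2 gives
$$\frac{g(b+1)-g(b)}{\Delta(b)}\ge\frac{g(a)-g(a-1)}{\Delta(a-1)}>0.$$
Together these prove (4).

If $r\ge5M/6$, then (3) holds because $h(\lambda_m)>r$. If (3) fails for some $m$, then $s>6/5$ in the scaling of Lemma 3. Shrinking $(x,y)$ to sum $6/5$ and then equalizing the entries can only increase $\Gamma^0$. Hence $\Gamma_m\le\Gamma^0|_{x=y=3/5}=25/52<1/2$. ∎

*Proof of Corollary 1:* We may assume $a\ge2b$. Integrating (7) for $T_j$ against $q(u,b)$ gives $\Gamma_j\,\mathbb ET_j\le(1-\Gamma_j)h(b)$. Thus $\max\{a,\mathbb EZ\}\le\mathbb ET_j\le h(b)$. We may therefore take $K=3h(b)$, and $h(b)\ge2b$ gives $rb\ge1$.

For $x\ge b$ we have $\omega(x)\in[e^{-6},1]$ and $rx^3h'/h^2\in[3/4,2]$. Since $\omega'=2K\omega h'/h^2$, equations (4) and (5) give
$$\pi_i/\pi_j\ge\tfrac38e^{-6}\tau(a,b)\ge\tfrac38e^{-6}\big(a/(2b)\big)^3.$$
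The claim follows from $2e^2(8/3)^{1/3}<21$. ∎

## Appendix B: Proof of Theorem 2

Non-attainability follows from (4) and (5). For attainability, take $N$ pairs of prior 1, one pair of prior $1/R$, and $M=Na+b$. We first choose $N$ large and then $r$ large.

By (2), an optimum sounds every pair. By (4) and (5), the counts of the $N$ equally probable pairs differ by at most one. The last pair has the smallest count $t$, so $1\le t\le a$. Up to relabeling, $t$ determines the allocation, and we write $\Phi_t$ for its value of $\Phi$. At $t=b$ the allocation is $(a,\dots,a,b)$, and
$$\Phi_b\le aH_N\left(\frac N{a^2}+\frac1{Rb^2}\right).$$

If $t>b$, then $t-b$ of the equally probable pairs have $a-1$ pilots and the rest have $a$. Every $\mathbb ET_n$ is at least $aH_{N-a}=aH_N-O(1/N)$. Using $b^{-2}-t^{-2}\le(t-b)d(b)$, we obtain
$$\Phi_t-\Phi_b\ge aH_N(t-b)\big[d(a-1)-d(b)/R\big]-O(1)\to\infty.$$

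If $t<b$, then at least $N-a$ pairs have $a$ pilots and face a competitor with $a+1$ pilots. Let $Y=a\max_{m\le N-2}E_m$. For each of these pairs, Jensen's inequality gives
$$\mathbb ET_n\ge\mathbb EY+(a+1)\mathbb Ee^{-Y/(a+1)}\ge aH_{N-2}+(eN)^{-a/(a+1)}.$$
Hence $\Phi_t-\Phi_b\ge\Omega(N^{1/(a+1)})-O(\ln N)\to\infty$.

For large $N$ the unique best value is $t=b$, and (2) completes the proof. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1:* The function $L(u)=\sum_{n:k_n>0}\sum_{j\ge1}e^{-ju/k_n}/j$ is a positive combination of decaying exponentials. Hence
$$|L^{(m)}(u)|\le m!\,w^{-m}L(u_0)\qquad\text{for } u\ge u_0+w.$$
Take $m=\lceil6\Lambda\rceil$. Let $\mathcal U$ consist of $u_0$ and the $m$ Chebyshev nodes of each interval $[u_0+w,u_0+2w]$, where $w=2^j\eta u_0$ and $0\le j\le5\log_2(1/\eta)$.

Interpolation at these nodes has error at most $2(w/4)^m\max|L^{(m)}|/m!$, and its Lebesgue constant is at most $m$ [10]. The error is at most $6\Lambda4^{-m}\le\eta^6$. Therefore
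$$|L-\tilde L|\le(m+2)\eta^6\le\eta^5\qquad\text{for }\eta u_0\le u-u_0\le\eta^{-4}u_0.$$

For larger $u$, note that $\eta^3\le F(u_0)\le u_0/k_n$ for every $k_n>0$. This gives $L(u)\le3\Lambda e^{-\eta^3(u-u_0)/u_0}$, and the same holds for $\tilde L$. Using $|F-\tilde F|\le\min\{1,|L-\tilde L|\}$, we conclude that
$$\int_{u_0}^\infty|F-\tilde F|\,du=O(\eta u_0).$$

On $[0,u_0]$, both $F$ and $\tilde F$ are at most $e\eta$. Since $q$ decreases in $u$ and $f(u,t)\le f(u,k)$, for $k\ge1$ we get
$$|c_F-c_{\tilde F}|\le O(\eta)\int_0^{u_0}q(u,k)\,du,\qquad c_F\ge(1-e\eta)\int_0^{u_0}q(u,k)\,du.$$
These two bounds prove the lemma. ∎

*Proof of Theorem 3:* Suppose each count is multiplied by a factor in $[1/\kappa,\kappa]$. Then each $T_n/h(\lambda_n)$ changes by a factor of at most $\kappa^3$. By concavity of $1-e^{-v}$, so does $P$.

The first coordinate of a root label lies between $\sum_nk_n$ and $e^{\eta/X}\sum_nk_n$. Its $u$-coordinate lies between $L(u)$ and $e^{\eta^7}(L(u)+\eta^7)\le L(u)+\eta^6$. Lemma 1 therefore applies to any two tails with the same admissible label.

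Take an ordered optimum. If it sounds only one pair, it is on the list. Otherwise, round its entries down to $\mathcal K$, obtaining $(t,\mathbf k^*)$ at a cost of a factor $1+O(\eta)$. For this tail,
$$L(\eta^3)\ge3\Lambda,\qquad L(MX)<1,\qquad |dL/d\ln u|\le X.$$
Some $u_0$ in Step 2 thus has $L(u_0)\in[\Lambda,2\Lambda]$, and the corresponding label of $\mathbf k^*$ is admissible.

Let $\mathbf k$ be the minimizer in Step 3 for this label. Two applications of Lemma 1 to (6) give $P(t,\mathbf k)\le(1+O(\eta))P(t,\mathbf k^*)$. Admissibility implies $Xt\ge M/2$, so Step 4 changes $t$ by $O(\eta M/X)=O(\eta t)$. This costs another factor $1+O(\eta)$, and sorting costs nothing. The guarantee follows.

It remains to bound the running time. A label depends only on the children's labels, and the cost in Step 3 is additive. Steps 2 and 3 are therefore dynamic programs on the tree, with time polynomial in $X$, $|\mathcal K|$ and the number of labels. That number is at most
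$$O\big(\nu^{-1}\log(XM)\big)\cdot O\big(D\eta^{-7}\log(X/\eta)\big)^{|\mathcal U|}=2^{O(\Lambda^3)}\,\mathrm{poly}(X,\log M),$$
where we used $(\ln X)^l\le l!\,X$ with $l=O(\Lambda^2)$. There are $\mathrm{poly}(X,\log M,1/\eta)$ choices of $(t,u_0)$.

Finite precision suffices. The leaf values may be replaced by rational upper approximations with error $\eta^7/X$. The integrands defining $c_F$ are nonnegative and nonincreasing. Riemann sums on a geometric grid of ratio $1+O(\eta)$ and polynomial size therefore evaluate them to the required relative accuracy. ∎

## Appendix D: Proof of Theorem 4

We reduce from equal-cardinality PARTITION, which is NP-complete [11, SP12]. Given positive integers $w_1,\dots,w_N$ with $N$ even, it asks for $z_i\in\{\pm\frac12\}$ with $\sum z_i=\sum w_iz_i=0$. We may assume that $N$ is large.

Let $W=\sum w_i$, $\delta=8^{-N}W^{-3}$, $Q=\delta^{-4}$ and $\rho=N^{C_0}$. The integer constant $C_0$ is fixed in Step 2. Take $N$ *light* pairs and $N$ *heavy* pairs, with
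$$c_i=1+\delta w_i+\frac1{2Q},\qquad c_{N+i}=N\qquad(1\le i\le N).$$
Set $M=Q\sum_nc_n$, which is an integer, and $r=\rho/Q$. In the variables $\mathbf x=\boldsymbol\lambda/Q$, formula (1) holds with $h(x)=x+\rho x^2$, and we use this $h$ below. Solving (P1) means minimizing
$$J(\mathbf x)=\rho\sum_n\pi_n(1-\Gamma_n)+\sum_nx_n$$
over the nonnegative points $\mathbf x=\mathbf c+\mathbf z/Q$ with $\sum_nz_n=0$, light entries $z_i\in\mathbb Z+\frac12$, and integer heavy entries. Call such a $\mathbf z$ *balanced* if its light entries are $\pm\frac12$ and its heavy entries vanish.

*Step 1: Choice of the prior.* At $\mathbf c$, let $B_{nm}=-c_m\partial_m\Gamma_n\ge0$ for $m\ne n$, and let $V_n=T_n/h(c_n)$. Homogeneity gives
$$B_n:=\sum_{m\ne n}B_{nm}=\mathbb E[V_ne^{-V_n}],\qquad c_n\partial_n\Gamma_n=\kappa_nB_n,$$
where $\kappa_n=c_nh'(c_n)/h(c_n)\in[3/2,2]$. With $o_n=\rho\pi_nB_n$, the equation $\nabla J(\mathbf c)=0$ becomes
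$$\kappa_mo_m-\sum_{n\ne m}o_nB_{nm}/B_n=c_m.$$
The matrix $(B_{nm}/B_n)$ is stochastic. The Neumann series therefore gives a unique solution, and $1/2\le o_m\le2\sum_nc_n$. This defines the prior.

Now $N\le\mathbb ET_n\le2N^2$ and $V-V^2\le Ve^{-V}\le V$. Using (7), we obtain $N^{-C}\le\pi_n\le N^C$ and $J(\mathbf c)\le N^C$, where $C$ does not depend on $C_0\ge3$.

The reduction outputs this prior rounded to accuracy $Q^{-3}$ and then normalized. This takes polynomial time. Indeed, each integral $B_{nm}$ can be truncated at a polynomial value of $u$, with its exponentials replaced by Taylor polynomials of polynomial degree. The inverse of the linear system has $\ell_1$ norm at most 2.

*Step 2: Localization.* Consider the box $[N^{-C_1},N^{C_1}]^{2N}$ with $C_1\ge3$. A feasible point outside it has some $x_n<N^{-C_1}$ and another coordinate at least 1. Then $1-\Gamma_n\ge1/(1+h(x_n))$. For large $C_1$ and $C_0\ge2C_1$, this gives $J\ge N^{2C_1-C}/3>J(\mathbf c)+1$.

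On the box, $\rho(1-\Gamma_n)-\mathbb ET_n/x_n^2$ and its first two derivatives are bounded by $N^{C_2}/\rho$, with $C_2$ independent of $C_0$. To see this, note that $\rho(1-e^{-u/h(x)})-u/x^2$ and its first two $x$-derivatives are bounded by a fixed power of $N$ times $(1+u^2)/\rho$. Derivatives in $\ln x_m$ for $m\ne n$ can be placed on the exponential density, where they only insert polynomials in $E_m$. The same argument bounds the derivatives of $J$ up to order three by a power of $N$.

The function $\mathbb ET_n/x_n^2$ is convex in $\ln\mathbf x$, since it is an expected maximum of exponentials of affine functions. Its mixed second derivatives in $\mathbf x$ are nonpositive, as follows from $\mathbb ET_n=\int(1-\prod_{m\ne n}f(u,x_m))\,du$. The Hessian of $\sum_nx_n$ in $\ln\mathbf x$ is at least $N^{-C_1}\mathbf I$.

Put $\mu=N^{-3C_1}/4$ and fix $C_0$ sufficiently large. Then $J(\mathbf x)-J(\mathbf c)\ge\mu\|\mathbf x-\mathbf c\|^2$ on the box, and the Hessian $\mathbf H=\nabla^2J(\mathbf c)$ satisfies
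$$\mathbf H\succeq2\mu\mathbf I,\qquad H_{nm}\le\mu/N^2\quad(n\ne m). \tag{9}$$

Rounding the prior changes $J$ by at most $N^{O(1)}Q^{-3}$. Let $\mathbf z$ be optimal for the rounded prior. Comparison with a balanced point shows that $\|\mathbf z\|\le N^{O(1)}$. Taylor's formula then gives
$$\mathbf z^{\rm T}\mathbf H\mathbf z\le\tilde{\mathbf z}^{\rm T}\mathbf H\tilde{\mathbf z}+N^{O(1)}/Q\qquad\text{for every balanced }\tilde{\mathbf z}. \tag{10}$$

*Step 3: Interaction of two light pairs.* Put $\varphi=\ln f$ and $\zeta=q/f$, and let primes denote derivatives in the count $x$. With $F(u)=\prod_nf(u,c_n)$ and $G(u)=\sum_n\pi_n\zeta(u,c_n)$, we have $\sum_n\pi_n\Gamma_n=\int FG\,du$. Stationarity says that $\pi_i=p(c_i)$ for light $i$, where
$$p(x)=\frac{1/\rho-\int FG\,\varphi'(u,x)\,du}{\int F\,\zeta'(u,x)\,du}.$$
For distinct light $i,j$, a second differentiation gives $H_{ij}=-\rho\,k(c_i,c_j)$, with
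$$k(x,y)=\int F\big[G\,\varphi'(u,x)\varphi'(u,y)+p(x)\zeta'(u,x)\varphi'(u,y)+p(y)\zeta'(u,y)\varphi'(u,x)\big]du.$$

Call a quantity *negligible* if it is at most $e^{-\Omega(N)}$ in absolute value. Restrict $x,y$ to $[1,1+2^{-N}]$, which contains every light $c_i$. Since $F(u)\le(1-e^{-u/N})^N$, the integral of $F$ against $N^{O(1)}(1+u)^{O(1)}(1+1/u)e^{-u/2}$ is negligible. This covers every term above that contains a derivative of $\varphi$, and also the derivatives of $\zeta-q=q/(e^{u/x}-1)$.

Let $T=\max_nc_nE_n$, $\theta=1/h(x)$, and $A(x)=\int Fq\,du=\mathbb Ee^{-\theta T}$. Then $A'\ge N^{-O(1)}$. It follows that $p-1/(\rho A')$ and $k$ are negligible, together with their derivatives up to order three.

*Step 4: The optimum is balanced.* The heavy pairs have equal priors by symmetry. The light pairs have priors and counts that differ negligibly. All heavy–light entries of $\mathbf H$ thus equal a common value $\beta\le\mu/N^2$, up to negligible errors.

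Let $\mathbf z_{\rm h}$ be the heavy part of $\mathbf z$, and let $S=\sum_{i\le N}z_i$. The heavy entries sum to $-S$, so $S^2\le N\|\mathbf z_{\rm h}\|^2$. Up to negligible terms, (9) and Step 3 give
$$\mathbf z^{\rm T}\mathbf H\mathbf z\ \ge\ 2\mu\|\mathbf z_{\rm h}\|^2-2\beta S^2+\sum_{i\le N}H_{ii}z_i^2\ \ge\ \mu\|\mathbf z_{\rm h}\|^2+\sum_{i\le N}H_{ii}z_i^2.$$
To the same accuracy, a balanced vector has value $\frac14\sum_{i\le N}H_{ii}$. If $\mathbf z$ were not balanced, the right side would exceed this by at least $\mu$, contradicting (10).

*Step 5: The sign of the interaction.* We claim that $k_{xy}(1,1)\le-5^{-N}$. With all functions evaluated at $x=1$,
$$k_{xy}(1,1)=\int F\varphi''\,\big[G\varphi''+2(p\zeta')'\big]du,\qquad \varphi''=\frac{2u}{e^u-1}-\frac{u^2e^u}{(e^u-1)^2}. \tag{11}$$
On $[N/2,N]$ we have $\varphi''\le-e^{-u}$, and the bracket in (11) equals $(2/\rho)(q'/A')'$ up to a negligible error. Writing $m_l=\mathbb E[T^le^{-\theta T}]$, we compute
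$$\left(\frac{q'}{A'}\right)'=\frac{|\theta'|e^{-\theta u}}{m_1}\left[(1-\theta u)\frac{m_2}{m_1}-2u+\theta u^2\right].$$
Here $\theta\le N^{-C_0}$, and $m_2/m_1=(1+o(1))\mathbb ET^2/\mathbb ET\ge(1-o(1))N\ln N$. The bracket in (11) is therefore positive and at least $N^{-O(1)}$ on $[N/2,N]$.

On $[N\ln2,N\ln2+1]$ we have $F(u)e^{-u}\ge4^{-N}/(2e)$. Hence $[N/2,N]$ contributes at most $-N^{-O(1)}4^{-N}$ to (11).

Outside that interval, put $v=u/N$. Then $F(u)e^{-u}\le[e^{-v}(1-e^{-v})]^N$ and $e^{-v}(1-e^{-v})\le0.24$. Keeping one of these $N$ factors for integrability, we bound the remaining contribution by $N^{O(1)}0.24^N$ in absolute value. The claim follows.

*Step 6: Recovering the partition.* For balanced $\mathbf z$, the diagonal terms are constant and $\sum_{i\le N}z_i=0$. Expanding $k$ at $(1,1)$ therefore gives
$$\mathbf z^{\rm T}\mathbf H\mathbf z=\text{const}+\rho\,\delta^2\left[|k_{xy}(1,1)|\Big(\sum_iw_iz_i\Big)^2+O(N^28^{-N})\right].$$
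A nonzero value of $\sum_iw_iz_i$ costs at least $\rho\delta^25^{-N}/4$. This dominates both the remainder here and the error $N^{O(1)}\delta^4$ in (10). Thus, if a partition exists, every optimal allocation exhibits one. ∎

## References

[1] D. Zhang, A. Li, H. Chen, N. Wei, M. Ding, Y. Li, and B. Vucetic, "Beam allocation for millimeter-wave MIMO tracking systems," arXiv:1907.00538, 2019.

[2] J. Seo, Y. Sung, G. Lee, and D. Kim, "Training beam sequence design for millimeter-wave MIMO systems: A POMDP framework," *IEEE Trans. Signal Process.*, vol. 64, no. 5, pp. 1228–1242, 2016.

[3] D. Zhang, A. Li, M. Shirvanimoghaddam, P. Cheng, Y. Li, and B. Vucetic, "Codebook-based training beam sequence design for millimeter-wave tracking systems," *IEEE Trans. Wireless Commun.*, vol. 18, no. 11, pp. 5333–5349, 2019.

[4] D. Zhang, M. Xiao, and M. Skoglund, "Beam tracking for dynamic mmWave channels: A new training beam sequence design approach," in *Proc. WiOpt*, 2022, arXiv:2209.07886.

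[5] J. Park, Y. Oh, J. Yun, S. Kim, and Y.-S. Jeon, "Prior-aware robust beam alignment for low-SNR millimeter-wave communications," arXiv:2312.01100, 2023.

[6] T. Ibaraki and N. Katoh, *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[7] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[8] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," arXiv:1211.1149, 2012.

[9] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," arXiv:2007.13121, 2020.

[10] T. J. Rivlin, *The Chebyshev Polynomials*. Wiley, 1974.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
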